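\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}

\title{A short convergence proof for residual-time restarting\\
in Krylov subspace evaluation of the $\varphi$ matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Botchev, Knizhnerman and
Tyrtyshnikov for the residual-time restarted Krylov subspace evaluation of the
$\varphi$ matrix function. As in their theorem, the matrix has a positive
semidefinite symmetric part, arithmetic is exact and the residual is tested on
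whole time intervals. Then, for every restart length, the method stops and its
error at time $t$ is at most $t$ times the residual tolerance.
The proof uses no estimates for functions of the projected matrices, no
polynomial approximation and no error recursion over the restarts.
Instead, it observes that the approximate solution must travel a fixed distance
between two restarts, while its path has bounded length.
This also gives an explicit bound on the number of restarts.
\end{abstract}

\noindent\textbf{Key words.} $\varphi$ matrix function, Krylov subspace methods,
residual-time restarting, finite termination

\smallskip
\noindent\textbf{AMS subject classifications.} 65F60, 65L05, 65L70

\section{Introduction}
Exponential integrators for large systems of differential equations spend much
of their work on products of matrix functions with vectors~\cite{HO10,Survey}.
The basic case is the initial-value problem (IVP)
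\begin{equation}
\label{ivp}
y'(s)=-Ay(s)+g,\qquad y(0)=v,\qquad 0\leqs s\leqs t,
\end{equation}
with $A\in\Rr^{n\times n}$ and $g,v\in\Rr^n$, which is solved by
\[
y(t)=v+t\varphi(-tA)(g-Av),\qquad
\varphi(\zeta)=\frac{e^\zeta-1}{\zeta},\quad \varphi(0)=1 .
\]
For large $n$ such vectors are commonly approximated in Krylov subspaces;
early analyses include~\cite{DK89,Saad92,HL97}.
Since only a limited number $k_{\max}$ of basis vectors can be stored, the
process has to be restarted, either by correcting the current
approximation~\cite{CM97,EE06,BGH13} or by advancing in
time~\cite{Sidje98,NW12,JAK20}.

Residual-time (RT) restarting is of the second kind. It follows a Krylov subspace
approximation for as long as its residual in the differential
equation~\cite{CM97,DGK98,BGH13} stays within a tolerance $\tol$, and then builds
a new subspace. It was introduced by Botchev and Knizhnerman~\cite{ART} for the
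matrix exponential and extended to~\eqref{ivp} by Botchev, Knizhnerman and
Tyrtyshnikov~\cite{BKT}. Their convergence theorem
\cite[Proposition~5.1]{BKT} states that, if $A+A^T$ is positive semidefinite,
then for every $k_{\max}$ the method stops after finitely many restarts with an
error of at most $t\cdot\tol$. The theorem refers to exact arithmetic and to a
residual test on whole time intervals, and so does this paper.

The proof in~\cite{BKT} has two parts. In the first, residual estimates are used
to show that each restart advances the time by some $\delta_j>0$. The estimates
invoked rest on a bound for $\varphi$ of the projected matrix (which alone gives
$\delta_j>0$) and on Faber series. In the second part, local errors are
propagated through the restarts by a recursion. Termination is inferred from
$\delta_j>0$, as it is in \cite[Section~2.3]{ART}. This inference needs a further
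argument, because infinitely many positive steps can have a sum not exceeding
$t$. Moreover, the residual estimates are proportional to the norm of the vector
that generates the Krylov subspace, and this norm can grow at every restart
(see Section~\ref{s:sharp}).

We prove the whole theorem, termination included, by regarding the output of the
method as one continuous curve. A single application of the variation of
constants formula bounds the error of this curve, and hence its length. A
restart cannot occur before the curve has moved by $\tol/\|A\|$, so the length
bounds the number of restarts. The projected matrices need no analysis. In
particular, the residual estimates of \cite[Sections~3 and~4]{BKT} are neither
used nor reproved.

The tools are familiar. Bounding the error by the residual is
standard~\cite[Lemma~4.1]{BGH13}, and doing so for piecewise smooth approximate
solutions is classical~\cite[Chapter~1]{CL55}. For the Galerkin view of Krylov
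subspace approximations and their residuals see \cite{Lubich08} and
\cite[Section~3]{KS26}. Excluding an accumulation of switching times by a bound
on a rate of growth is customary in event-triggered control~\cite{Tabuada07}.
Our contribution is to combine these tools into the length argument for RT
restarting.

Section~\ref{s:method} describes the method and Section~\ref{s:conv} contains
the proof; these two sections rely on no cited result.
Section~\ref{s:count} is a supplement on the number of restarts, and
Section~\ref{s:concl} concludes.

\section{The RT restarted method in projector form}
\label{s:method}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and we
suppose that
\begin{equation}
\label{posdef}
x^TAx\geqs0\qquad\text{for all }x\in\Rr^n .
\end{equation}
Equivalently, the numerical range of $A$ lies in the closed right half plane.
A solution of $x'=-Ax$ then has $(\|x\|^2)'=-2x^TAx\leqs0$, so that
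\begin{equation}
\label{contr}
\|\exp(-sA)\|\leqs1,\qquad s\geqs0 .
\end{equation}

\subsection{One cycle and its residual}
A cycle of the method starts at a time $\tau$ from a vector $w$. Put $b=g-Aw$,
let the columns of $V_k$ be the orthonormal Arnoldi basis of
$\operatorname{span}(b,Ab,\dots,A^{k-1}b)$, and let $H_k=V_k^TAV_k$.
The Krylov subspace approximation is
\begin{equation}
\label{galerkin}
z(s)=w+V_ku(s-\tau),\qquad u'=-H_ku+V_k^Tb,\quad u(0)=0,
\end{equation}
that is, $u(\sigma)=\sigma\varphi(-\sigma H_k)V_k^Tb$. Its residual is
$r=g-Az-z'$.

Let $P=V_kV_k^T$ be the orthogonal projector onto the Krylov subspace (if $b=0$,
take $P=0$ and $z\equiv w$). Multiplying the equation for $u$ by $V_k$, and then
using $(I-P)b=0$, we get
\[
z'=P(g-Az),\qquad r=(I-P)(g-Az)=(I-P)A(w-z).
\]
Orthogonal projectors do not increase norms, hence
\begin{equation}
\label{two}
\|z'(s)\|\leqs\|g-Az(s)\|,\qquad \|r(s)\|\leqs\|A\|\,\|z(s)-w\| .
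\end{equation}
The second inequality is a basis-free version of one that occurs in the proof of
\cite[Proposition~3.1]{BKT}. We shall read it as a lower bound on the distance
travelled.

\subsection{The restarting rule}
\label{s:rule}
The following is the algorithm of \cite[Figure~3.1]{BKT}, with time counted from
the beginning of the whole computation and with $\tol$ denoting the tolerance
applied in each cycle. Set $t_0=0$ and $z(0)=v$. Cycle $j=1,2,\dots$
uses~\eqref{galerkin} with $\tau=t_{j-1}$ and $w=z(t_{j-1})$, and it ends in one
of two ways.
\begin{description}
\item[Stop.] If $\|r\|\leqs\tol$ on $[t_{j-1},t]$ for some $k\leqs k_{\max}$,
take the first such $k$, set $t_j=t$ and return $z(t)$.
\item[Restart.] Otherwise take $k=k_{\max}$, let $t_j$ be the largest time such
that $\|r\|\leqs\tol$ on $[t_{j-1},t_j]$, and go to cycle $j+1$.
\end{description}
The residual of a cycle is continuous and vanishes at its starting time.
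Therefore, in the case of a restart, $t_j$ exists, $t_{j-1}<t_j<t$, and the
residual norm of cycle $j$ equals $\tol$ at $t_j$. By~\eqref{two},
\begin{equation}
\label{move}
\tol\leqs\|A\|\,\|z(t_j)-z(t_{j-1})\|
\qquad\text{if cycle $j$ ends with a restart.}
\end{equation}

\section{Convergence for every restart length}
\label{s:conv}
The next statement is \cite[Proposition~5.1]{BKT}, with a bound on the number of
restarts added.

\begin{proposition}
\label{p:main}
Let $A$ satisfy~\eqref{posdef}, let $0<t<\infty$, $\tol>0$, $k_{\max}\geqs1$,
and put $\beta=\|g-Av\|$. Then the method of Section~\ref{s:rule}, applied
to~\eqref{ivp}, stops after a finite number $J$ of cycles, and
\begin{equation}
\label{main}
\|y(t)-z(t)\|\leqs t\cdot\tol,\qquad
J-1\leqs\frac{t\|A\|\beta}{\tol}+\frac{(t\|A\|)^2}{2}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $m$ cycles have been carried out. Together they define a continuous,
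piecewise smooth curve $z$ on $[0,t_m]$, with $\|r\|\leqs\tol$ on every piece.
The error $\epsilon=y-z$ is continuous, $\epsilon(0)=0$, and
$\epsilon'=-A\epsilon+r$ on every piece. Variation of constants
and~\eqref{contr} give
\begin{equation}
\label{err}
\|\epsilon(s)\|=\Bigl\|\int_0^s\exp(-(s-\sigma)A)\,r(\sigma)\,d\sigma\Bigr\|
\leqs s\cdot\tol,\qquad 0\leqs s\leqs t_m .
\end{equation}
Since $g-Az=y'+A\epsilon$ and $y'(s)=\exp(-sA)(g-Av)$, it follows
from~\eqref{two}, \eqref{contr} and~\eqref{err} that
\begin{equation}
\label{speed}
\|z'(s)\|\leqs\|g-Az(s)\|\leqs\beta+s\|A\|\,\tol .
\end{equation}
If all $m$ cycles end with a restart, we add up~\eqref{move} and obtain
\[
m\cdot\tol\leqs\|A\|\int_0^{t_m}\|z'(s)\|\,ds
\leqs t\|A\|\beta+\tfrac12(t\|A\|)^2\,\tol .
\]
Thus $m$ is bounded and the method stops in some cycle $J$. The last inequality
with $m=J-1$ and~\eqref{err} with $m=J$, $s=t$ are the two bounds
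in~\eqref{main}.
\end{proof}

\begin{remark}
The only property of the Krylov subspace used above is that it contains $b$.
The proposition therefore holds for the Galerkin approximation~\eqref{galerkin}
in any subspaces with this property. Assumption~\eqref{posdef} enters only
through~\eqref{contr}. For an arbitrary $A$ the same proof gives~\eqref{main}
with both right-hand sides multiplied by $\max_{0\leqs s\leqs t}\|\exp(-sA)\|$.
\end{remark}

\begin{remark}
The implementation in~\cite{BKT} checks the residual at sample points only,
whereas the proof there, like ours, uses $\|r\|\leqs\tol$ on whole intervals.
This condition cannot simply be replaced by sampling. For
\[
A=\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\qquad
g=e_1,\quad v=0,\quad k=2,\quad t=12\pi,
\]
where $e_i$ is the $i$th unit vector, we have $z(s)=(\sin s,\cos s-1,0)^T$ and
$r(s)=(1-\cos s)e_3$. The residual vanishes at all the points $t/6,2t/6,\dots,t$
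of the sampled stopping test. However, $z(t)=0$ and $(e_1+e_3)^Ty(t)=t$, so the
error is at least $t/\sqrt2$.
\end{remark}

\section{More on the number of restarts}
\label{s:count}
In this section we write $\delta_j=t_j-t_{j-1}$ and $b_j=g-Az(t_{j-1})$.

\subsection{Sharpness for restart length one}
\label{s:sharp}
Let $k_{\max}=1$, $\beta>0$ and
$A=\bigl[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr]$, so that
$\|A\|=1$. In every cycle $H_1=0$, whence $z'=b_j$ and
$r(s)=-(s-t_{j-1})Ab_j$. Thus $\delta_j\|b_j\|\leqs\tol$, with equality for
$j<J$. Since $b_{j+1}=b_j-\delta_jAb_j$ and $Ab_j\perp b_j$, we find
\[
\|b_j\|^2=\beta^2+(j-1)\,\tol^2,\qquad
t=\sum_{j=1}^J\delta_j\leqs\sum_{j=1}^J\bigl((\beta/\tol)^2+j-1\bigr)^{-1/2}.
\]
In particular, $\|b_j\|$ grows at every restart. The last sum is at most
$J\,\tol/\beta$, so $J\geqs t\beta/\tol$, and the bound on $J$ in~\eqref{main} is
asymptotically attained as $\tol\to0$. If $\beta\geqs\tol$, the sum is also at
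most $\sum_{j\leqs J}j^{-1/2}\leqs2\sqrt J$, so $J\geqs t^2/4$. Hence a bound
valid for all restart lengths cannot avoid quadratic growth in $t\|A\|$.

\subsection{Larger restart lengths}
A bound that takes the restart length into account follows from~\eqref{speed}
and a result of Jawecki, Auzinger and Koch \cite[Proposition~2]{JAK20}: if
$H=(h_{i,l})$ is a $k\times k$ upper Hessenberg matrix with positive subdiagonal
entries and with eigenvalues in the closed right half plane, then
\begin{equation}
\label{jak}
|e_k^T\exp(-\sigma H)e_1|\leqs
h_{2,1}\cdots h_{k,k-1}\,\frac{\sigma^{k-1}}{(k-1)!},\qquad\sigma\geqs0 .
\end{equation}

\begin{proposition}
Under the assumptions of Proposition~\ref{p:main}, with $k=k_{\max}$,
\[
J-1\leqs t\|A\|\left(\frac{\beta/\tol+t\|A\|}{k!}\right)^{1/k}.
\]
\end{proposition}

\begin{proof}
Let $j<J$. The Arnoldi process does not break down in cycle $j$, for an invariant
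subspace would give $r\equiv0$. So $AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T$, with
$\|v_{k+1}\|=1$ and $0<h_{i+1,i}\leqs\|A\|$ for $i\leqs k$. Consequently,
\[
\|r(t_{j-1}+\sigma)\|=h_{k+1,k}|e_k^Tu(\sigma)|,\qquad
u'(\sigma)=\|b_j\|\exp(-\sigma H_k)e_1 .
\]
The matrix $H_k$ inherits~\eqref{posdef}, so~\eqref{jak} applies to it.
Integrating over $[0,\delta_j]$ and bounding $\|b_j\|$ by~\eqref{speed}, we get
\[
\tol\leqs\bigl(\beta+t\|A\|\,\tol\bigr)\frac{(\delta_j\|A\|)^k}{k!}.
\]
Now take $k$th roots, sum over $j<J$ and use $\sum_j\delta_j\leqs t$.
\end{proof}

\section{Conclusions}
\label{s:concl}
For matrices with a positive semidefinite symmetric part, and with exact
arithmetic and exact residual tests, convergence of RT restarting follows from
the two projection inequalities~\eqref{two} and the variation of constants
formula. The error bound $t\cdot\tol$ limits the length of the approximate
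trajectory, and the length limits the number of restarts. The resulting count
holds for every restart length, and its leading term as $\tol\to0$ is attained
for restart length one.

\end{document}
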